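# Inverse Melting without Frustration in the Weakly Disordered Spin-1 Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which kind of weak quenched disorder makes the nearest-neighbour spin-1 (Blume–Capel) ferromagnet order upon heating. In zero field and in every dimension $d\ge2$, any bounded, nondegenerate i.i.d. bond disorder of small enough strength $\varepsilon$ produces, for suitable crystal fields, the sequence paramagnet–ferromagnet–paramagnet, although all couplings are positive. Both transition temperatures are located asymptotically. For $d\ge3$, with weak bounded or Gaussian random bonds and symmetric random fields, we compute the entropies of the coexisting phases for $C_0\varepsilon^2\le T\le T_0$. The field cancels from their ratio at leading order, and the latent heat is reversed in part of this range if and only if the bonds are random. For Gaussian or constant bonds under a nonzero Gaussian field, the analysis extends to all $0<T\le T_0$.

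## I. Introduction

In an inverse transition, heating drives a system into its more ordered phase, which must then be the phase of larger entropy. Spin-1 models are the usual setting for this problem. Inverse melting can be built into them by giving the magnetic states an extra degeneracy [1]. With frustrated random bonds, inverse freezing appears without that device, both in mean field theory [2] and in simulations [3]. Frustration has also been singled out as the source of reentrance in the random-bond Ising model [4].

Morais, Lazo, Zimmer, Krebs and Magalhaes [5] asked whether frustration is essential, or whether other forms of disorder can have the same effect. They studied the spin-1 Hopfield model under a Gaussian random field by the replica method, and found inverse transitions only when frustration is present.

Related mean field calculations find inverse melting when weak couplings of both signs are added to a ferromagnet [6,7]. Unfrustrated examples have been found, also at the mean field level, on strongly heterogeneous graphs [8] and for asymmetric random fields [9]. Recent rigorous work treats reentrance in frustrated $p$-spin models [10] and entropic order for unbounded spins [11].

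Here the question of [5] is answered for weak disorder in the nearest-neighbour model. Frustration is not needed: bounded ferromagnetic bond disorder causes inverse melting in zero field for every $d\ge2$. On the other hand, the finding of [5] about random fields holds on the lattice. For $d\ge3$, a weak Gaussian field alone leaves the melting normal at all low temperatures.

The mechanism is simple. In the pure model the nonmagnetic phase has twice as many elementary excitations as a ferromagnetic one, so heating favours it [12]. An isolated spin in the nonmagnetic phase feels no bond. A vacancy in the ferromagnet breaks $2d$ bonds, and by convexity their fluctuations raise its mean Boltzmann weight. At temperatures of order $\varepsilon$ this gain overcomes the factor two. A symmetric field raises both weights equally.

The difficulty is that these weights are exponentially smaller than the fluctuations of the local energy. Moreover, no symmetry relates the competing phases, so the methods of [13] do not apply directly. Persistence of coexistence without symmetry in $d\ge3$ goes back to a programme of Zahradník (see [14]). It is only a tool here, and we prove the quantitative version that we need. In $d=2$ the first-order transition is rounded [15], and a different argument is required.

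Section II defines the model, Sec. III states and discusses the results, and Sec. IV concludes. The main proofs are in Appendices A–D.

## II. Model

The spins $S_x\in\{-1,0,1\}$, $x\in\mathbb Z^d$, have the Hamiltonian

$$H=-\sum_{x\sim y}J_{xy}S_xS_y+D\sum_xS_x^2-\sum_xh_xS_x,\qquad J_{xy}=1+\varepsilon\eta_{xy},\quad h_x=\varepsilon\zeta_x. \tag{1}$$

All the variables $\eta_{xy},\zeta_x$ are independent. The $\eta$'s share a centred law and the $\zeta$'s a symmetric law. Each law is bounded or Gaussian, and may be concentrated at zero.

We write $\mathbb E$ for the disorder average and $\beta=1/T$. Positive constants $c,C,C_0,T_0,\varepsilon_0$ depend only on $d$ and the two laws. **Throughout, $0<T\le T_0$ and $0<\varepsilon\le\varepsilon_0$**, with $T_0$ and $\varepsilon_0$ small. We set $\omega=e^{-c/T}+e^{-c/\varepsilon^2}$.

The constant configurations $S\equiv q$, $q\in\{0,\pm1\}$, have equal mean energy at $D=d$. An *elementary excitation* changes one spin by one unit. Its cost is

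$$\Delta=D\mp h_x\quad(0\to\pm1),\qquad \Delta=\sum_{y\sim x}J_{xy}-D\pm h_x\quad(\pm1\to0). \tag{2}$$

Let $a_x^q$ be the sum of $e^{-\beta\Delta}$ over the elementary excitations of $S\equiv q$ at $x$. Define

$$R(t)=\tfrac12\big(\mathbb Ee^{-t\eta}\big)^{2d},\qquad M(t)=\mathbb Ee^{t\zeta}.$$

When the argument is omitted, it is $t=\varepsilon/T$. Then

$$\mathbb Ea^0_x=2Me^{-\beta D},\qquad \mathbb Ea^\pm_x=2MRe^{-\beta(2d-D)}. \tag{3}$$

If $\eta\equiv0$, then $R\equiv\frac12$. Otherwise $R$ increases strictly from $\frac12$ to infinity, and we define $t_*>0$ by $R(t_*)=1$.

A *covariant state* $\mu$ assigns a Gibbs measure to the disorder, measurably and commuting with translations. Its density is $\rho=\mathbb E\mu(S_0^2)$. Its entropy is $s=\lim|\Lambda|^{-1}\mathbb E\,\mathrm{Ent}(S_\Lambda|S_{\Lambda^c})$ along cubes, where Ent denotes Shannon entropy. The chain rule gives

$$\mathbb E\,\mathrm{Ent}(S_0\,|\,S_x,\ x\ne0)\le s\le\mathbb E\,\mathrm{Ent}(S_0). \tag{4}$$

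By the Gibbs variational principle, $(-s,\rho)$ is a supergradient of the concave quenched free energy $f(T,D)$.

## III. Results and Discussion

Consider first $h=0$ and bounded $\eta$. Then $J_{xy}\ge\frac12$, so there is no frustration. The magnetization $m(T,D)=\mathbb E\mu^+(S_0)$ of the plus state is nonincreasing in $D$. It vanishes exactly when the Gibbs measure is almost surely unique. Put $D_c(T)=\sup\{D:m(T,D)>0\}$.

**Theorem 1 (reentrance without frustration).** *Let $d\ge2$ and $h=0$, and let $\eta\not\equiv0$ be bounded.*

*(a) The phase boundary is*

$$D_c(T)=d+2Te^{-d/T}\,[R(\varepsilon/T)-1]+O\big(e^{-(d+1/2)/T}+e^{-\varepsilon^{-5/4}}\big). \tag{5}$$

*(b) Fix $t>t_*$ and a small $\delta>0$, and take $D=d+e^{-dt/\varepsilon}$. For all sufficiently small $\varepsilon$:*

- *the Gibbs measure is a.s. unique for $0<T\le(1-\delta)\varepsilon/t$;*
- *$m>0$ for $(1+\delta)\varepsilon/t\le T\le(1-\delta)\varepsilon/t_*$;*
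- *the Gibbs measure is a.s. unique for $(1+\delta)\varepsilon/t_*\le T\le T_0$.*

*Proof.* Part (a) is proved in Appendix D. In the first range of (b), $R\le e^{C\beta\varepsilon}$, so every term of $D_c-d$ in (5) is $o(e^{-dt/\varepsilon})$. In the second range, $R-1$ is bounded below by a positive constant, so $D_c-d\gg e^{-dt/\varepsilon}$. In the third range the main term is negative. It dominates the error, because either $R\le\frac34$, or $\beta\ge c/\varepsilon$ and $R\le R(t_*/(1+\delta))<1$. ∎

By a gauge transformation, the same holds for the Mattis couplings $\xi_x\xi_yJ_{xy}$ with $\xi_x=\pm1$.

In three or more dimensions the transition is of first order. There we can include fields and compute the latent heat.

**Theorem 2 (entropies at coexistence).** *Let $d\ge3$. There is $D_c(T)=d+O(\omega)$ with the following properties.*

*(a) At $D=D_c(T)$, the Gibbs measures on cubes with boundary condition $q\in\{0,\pm1\}$ converge a.s. to covariant states $\mu^q$. Under $\mu^q$ the set $\{x:S_x\ne q\}$ has only finite components, and $\mathbb E\mu^q(S_0\ne q)\le C\omega$. Every covariant state has $\rho\ge1-C\omega$ if $D<D_c(T)$, and $\rho\le C\omega$ if $D>D_c(T)$.*

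*(b) If $T\ge C_0\varepsilon^2$, then*

$$D_c(T)=d+2Te^{-d/T}M\,(R-1)+O(e^{-(d+1)/T}), \tag{6}$$

*and the entropies of $\mu^0$ and $\mu^\pm$ are*

$$s_0=2\beta e^{-\beta d}M\,[d+O(T+\varepsilon^2/T)],\qquad s_+=2\beta e^{-\beta d}MR\,[d+O(T+\varepsilon^2/T)]. \tag{7}$$

The two definitions of $D_c$ agree when both apply. By (7), $s_+/s_0$ equals $R(\varepsilon/T)$ at leading order, whatever the field.

Below $T\sim\varepsilon^2$, rare regions with almost gapless excitations can no longer be neglected. They can be controlled for the Gaussian field considered in [5]. Let

$$\mathfrak s(x)=\ln(1+e^{-x})+\frac{x}{1+e^x},\qquad \mathcal S(\sigma)=\mathbb E\,\mathfrak s\big(\beta(d+\varepsilon\sigma Z)\big),$$

where $Z$ is a standard Gaussian. Thus $\mathfrak s(\beta\Delta)$ is the entropy of a two-level system with gap $\Delta$.

**Theorem 3 (down to zero temperature).** *Let $d\ge3$, let $\zeta$ be Gaussian with variance $\sigma_0^2>0$, and let $\eta$ be Gaussian or zero. Put $\sigma_+^2=\sigma_0^2+2d\,\mathrm{Var}\,\eta$. Uniformly in $0<T\le T_0$,*

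$$s_+=\mathcal S(\sigma_+)[1+O(\omega)],\qquad s_0=2\mathcal S(\sigma_0)+O(\omega)\,\mathcal S(\sigma_+). \tag{8}$$

*If $\eta\not\equiv0$, then $s_0/s_+\to0$ as $\varepsilon\to0$, uniformly in $0<T\le C_0\varepsilon^2$.*

In particular, $s_+$ is of order $T$ as $T\to0$ at fixed $\varepsilon$, as in the two-level picture of glasses [16].

Call the melting *inverse* if $s_+>s_0$ and *normal* if $s_+<s_0$.

**Corollary 4 (which disorder is needed).** *Let $d\ge3$.*

*(i) If $\eta\equiv0$, the melting is normal on $[C_0\varepsilon^2,T_0]$. For a nonzero Gaussian field it is normal on all of $(0,T_0]$.*

*(ii) If $\eta\not\equiv0$, put $T_*=\varepsilon/t_*$ and fix $\delta\in(0,1)$. For small $\varepsilon$, the melting is inverse on $[C_0\varepsilon^2,(1-\delta)T_*]$ and normal on $[(1+\delta)T_*,T_0]$. If bonds and fields are both Gaussian and nonzero, it is inverse on all of $(0,(1-\delta)T_*]$.*

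*On these intervals, $D_c$ increases strictly where the melting is inverse and decreases strictly where it is normal.*

*Proof.* Take $T_0$ small and $C_0$ large, so that the errors in (7) are below $1/10$. This settles the sign unless $\frac34\le R\le2$. In that case $T$ is of order $\varepsilon$, and the errors tend to zero. Theorem 3 covers $T\le C_0\varepsilon^2$.

For the last statement, compare the supergradients given by $\mu^0$ at $T$ and by $\mu^+$ at $T'$:

$$[\rho_+(T')-\rho_0(T)]\,[D_c(T)-D_c(T')]\ge[s_+(T')-s_0(T)]\,(T-T').$$

The bounds that separate $s_+$ from $s_0$ are continuous in the temperature, so they fix the sign of the right side for $T'$ near $T$. Take $T>T'$ in the inverse case and $T<T'$ in the normal case. ∎

For standard Gaussian $\eta$ the turning point is $T_*=\varepsilon\sqrt{d/\ln2}$. For $\eta=\pm1$ it is given by $\cosh(\varepsilon/T_*)=2^{1/(2d)}$. The first model contains frustrated loops and the second does not, yet the same formula governs both.

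## IV. Conclusion

At weak disorder, inverse melting in this model is caused by the inhomogeneity of the bonds and does not require frustration. In zero field, bounded ferromagnetic disorder gives a reentrant ordered phase for every $d\ge2$. For $d\ge3$, in the ranges of Corollary 4, a symmetric random field neither creates the reversal of the latent heat nor removes it.

The reentrant region has height of order $\varepsilon$ in $T$, but its width in $D$ is exponentially small in $1/\varepsilon$. With a field or unbounded bonds, we have constructed the phases on the coexistence line and controlled only the density away from it. Strong disorder, spin-glass order and the infinite-range Hebb couplings of [5] are not treated.

## Appendix A: Contours

Distances and connectivity refer to the sup norm, and $B(x,r)$ is the cube of radius $r$ around $x$. The edge boundary of a set $A$ is $\partial A$. Put $\kappa=1/(40\cdot3^d)$ and assume $|D-d|\le\kappa/4$. Write $H=\sum_xe_x$, where

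$$e_x(S)=V_x(S_x)+\tfrac14\sum_{y\sim x}J_{xy}(S_x-S_y)^2,\qquad V_x(q)=\Big(D-\tfrac12\sum_{y\sim x}J_{xy}\Big)q^2-h_xq.$$

We use the usual Pirogov–Sinai algebra [17, Ch. 7], which does not require homogeneous couplings.

A site $x$ is incorrect if $S$ is not constant on $B(x,1)$. A *contour* $\gamma$ is a finite component $\bar\gamma$ of incorrect sites, together with its spins. It is the only contour of a configuration $S^\gamma$. Its *type* $q$ is the value of $S^\gamma$ at infinity. Its *holes* are the finite components $A$ of $\bar\gamma^c$, and $S^\gamma$ takes a constant value $q_A$ on each. Their union is $\mathrm{Int}\,\gamma$, and $\bar\gamma\cup\mathrm{Int}\,\gamma$ is the *hull*.

For finite $\Lambda$ with connected complement, let $\Lambda^\circ=\{x:\mathrm{dist}(x,\Lambda^c)\ge2\}$. Let $Z^q(\Lambda)$ be the sum of $e^{-\beta\sum_\Lambda e_x}$ over the configurations equal to $q$ outside $\Lambda$ whose contours lie in $\Lambda^\circ$. Define

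$$K(\gamma)=e^{-\beta\sum_{x\in\bar\gamma}[e_x(S^\gamma)-V_x(q)]}\prod_A\frac{Z^{q_A}(A)}{Z^q(A)}.$$

Decomposing according to the external contours and iterating gives

$$Z^q(\Lambda)=e^{-\beta\sum_\Lambda V_x(q)}\,\Xi^q(\Lambda^\circ). \tag{A1}$$

Here $\Xi^q(U)$ is the partition function of the gas of type $q$ contours in $U$, with weights $K$ and mutual distances at least 2. The external contours have the same law in the gas and in the spin system. In the gas, given distinct contours are all present with probability at most $\prod K(\gamma)$.

Put $b(S)=\frac12\sum_{x\sim y}(S_x-S_y)^2$ and $b(\gamma)=b(S^\gamma)$. Then $|\bar\gamma|\le2\cdot3^db(\gamma)$ and $|\mathrm{Int}\,\gamma|\le C|\bar\gamma|^{d/(d-1)}$. At most $C^n$ contours with $n$ sites have a given site in their hull. The contour of an elementary excitation has $b=d$ and $K=e^{-\beta\Delta}$. Every other contour has $b\ge2d-1$.

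Call $\gamma$ *good* if $K(\gamma)\le e^{-0.9\beta b(\gamma)}$, and *bad* otherwise. The good nonelementary contours whose hull contains a given site have total weight at most $C\vartheta$, where

$$\vartheta=e^{-0.9(2d-1)\beta}.$$

Given $r$ sites, let $X$ count those covered by good contours of the gas. For small $c$,

$$\langle e^{c\beta X}\rangle\le\prod_\gamma\big(1+K(\gamma)e^{c\beta|\bar\gamma|}\big)\le e^r, \tag{A2}$$

where the product is over the good contours meeting those sites.

Finally, define

$$\psi_x(U)=T\ln\frac{\Xi(U)}{\Xi(U\setminus x)}=T\ln\Big(1+\sum_{x\in\bar\gamma\subset U}K(\gamma)P(\gamma)\Big). \tag{A3}$$

Here $P(\gamma)$ is the probability that the gas in $U\setminus x$ is compatible with $\gamma$. With $L_x=\{y:y\le x\text{ lexicographically}\}$, we have $T\ln\Xi(U)=\sum_{x\in U}\psi_x(U\cap L_x)$.

An elementary contour in $L_x$ that contains $x$ has centre $x'=x-(1,\dots,1)$. Hence, if no bad contour of the gas meets $B(x,3)$,

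$$\psi_x(U\cap L_x)=Ta^q_{x'}\,\mathbf 1\{B(x',1)\subset U\}+O(\vartheta). \tag{A4}$$

## Appendix B: The average over the disorder

Let $d\ge3$ and $p=4d^2$. A random field has *range* $\ell\ge1$ if its value at $x$ depends only on the disorder in $B(x,\ell)$. Maxima over $\Gamma$ are over connected sets of $n$ sites containing the origin, and $A$ runs over the finite components of $\Gamma^c$.

The first lemma is a greedy lattice animal bound (compare [18]). The second is a variant of the Imry–Ma estimate of [19].

**Lemma B1.** *(a) Consider events indexed by the sites, with range $\ell$ and probability at most $\pi$. Let $N_n$ be the largest number of them that occur on one $\Gamma$. For integers $k\ge1$,*

$$\mathbb P\big(N_n>(k-1)(5\ell)^d\big)\le[C\pi(n/k)^d]^k.$$

*(b) If $X\ge0$ has range $\ell$ and $\|X_x\|_p\le u$, then $\mathbb E\max_\Gamma\sum_\Gamma X_x\le C\ell^{1/4}un$.*

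*Proof.* On the event in (a), $k\le n$, and the events occur at $k$ sites of $\Gamma$ with mutual distances above $2\ell$. Events at such sites are independent. Ordering the sites along a tour of a spanning tree gives $\sum|x_i-x_{i-1}|\le2n$, with $x_0=0$. The number of such sequences is at most

$$e^{2k}\Big(\sum_ze^{-k|z|/n}\Big)^k\le[C(n/k)^d]^k.$$

This proves (a). Summing over $k$ gives $\mathbb EN_n\le n\min(1,C\ell^d\pi^{1/d})$. For (b), apply this to $\{X_x>t\}$ with $\pi=(u/t)^p$, and integrate over $t$. ∎

**Lemma B2.** *If $X$ is stationary and centred, has range $\ell$, and satisfies $\|X_x\|_p\le u$, then*

$$\mathbb E\max_\Gamma\sum_A\Big|\sum_{x\in A}X_x\Big|\le C\ell^dun.$$

*Proof.* Let $\chi_i$ be the uniform probability on $[0,2^i)^d$. Changing one coordinate at a time, we can write $\chi_i-\chi_{i+1}=\mathrm{div}\,w_i$. The flow $w_i$ is supported in a cube of side $2^{i+1}$, and $|w_i|\le2^{-i(d-1)}$. Since $d\ge3$, $\|w_i\|_{\ell^2}\le C2^{-i/2}$.

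Split the lattice into $(2\ell+1)^d$ classes on which $X$ is independent. The Marcinkiewicz–Zygmund inequality gives $\|w_i*X\|_p\le C\ell^{d/2}2^{-i/2}u$.

The sum of $(\chi_i-\chi_{i+1})*X$ over $A$ is the flux of $w_i*X$ through $\partial A$, and each edge of $\partial A$ has an end in $\Gamma$. By Lemma B1(b), scale $i$ contributes at most $C(2^i+\ell)^{1/4}\ell^{d/2}2^{-i/2}un$. Sum over $i$, using $\chi_0*X=X$ and $\chi_i*X\to0$ in $L^1$. ∎

For $v\in\{-1,0,1,\dots,\infty\}$, let $\Xi_v^q$ be the gas restricted to contours with $|\mathrm{Int}\,\gamma|\le v$. Consider the following property, with $c_1$ fixed below.

> $(P_v)$ For every $n$, the probability that the origin lies on a bad contour with $n$ sites and $|\mathrm{Int}\,\gamma|\le v$ is at most $\pi_n=2e^{-c_1\sqrt n/\varepsilon^2}$.

**Lemma B3.** *Assume $(P_v)$, and define $\psi$ from $\Xi_v^q$. Put $\Theta_x(r)=\sup_U|\psi_x(U)-\psi_x(U\cap B(x,r))|$, with $U$ finite. Uniformly in $v$,*

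$$\|\sup\nolimits_U\psi_x(U)\|_{2p}\le C\omega,\qquad\|\Theta_x(r)\|_p\le C\omega r^{-2d}. \tag{B1}$$

*Hence $g_v^q=\lim_r\mathbb E\psi_0(L_0\cap B(0,r))$ exists, and it equals $\lim|\Lambda|^{-1}\mathbb E\,T\ln\Xi_v^q(\Lambda)$ along cubes. Moreover,*

$$\mathbb E\max_\Gamma\sum_A\big|T\ln\Xi_v^q(A^\circ)-g_v^q|A|\big|\le C\omega n. \tag{B2}$$

*Proof.* Put $Y_y=1+|\zeta_y|+\sum_{z\sim y}|\eta_{yz}|$. For every contour, $T\ln K(\gamma)$ is at most $C$ times the sum of $Y$ over its hull. If the largest bad contour through $x$ has $n$ sites, (A3) therefore gives

$$\psi_x(U)\le Ce^{-0.9\beta d}+C\sum_{y\in B(x,n)}Y_y. \tag{B3}$$

The last term is absent if there is no such contour. With $(P_v)$ and Hölder's inequality, this proves the first bound in (B1).

For the second bound we use disagreement percolation [20]. Let $x\in U$ and $U'=U\cap B(x,r)$. Take two independent gases, either in $(U,U'\setminus x)$ or in $(U\setminus x,U')$. Consider the component of $x$ in the union of all their supports. When it stays in $B(x,r)$, exchanging its contours between the gases is a weight-preserving bijection between the two situations. Thus

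$$\Xi(U)\,\Xi(U'\setminus x)(1-\theta_1)=\Xi(U\setminus x)\,\Xi(U')(1-\theta_2),$$

where $\theta_1,\theta_2$ are the probabilities that the component leaves $B(x,r)$.

If it leaves, it covers a self-avoiding path of $r$ sites starting at $x$. Suppose that on every such path at most $r/2$ sites belong to bad contours. Then (A2) gives $\theta_i\le3^{dr}e^{2r-c\beta r/2}$, so $\Theta_x(r)\le Ce^{-c'\beta r}$.

If the supposition fails, then for some $n$ more than $r/(4n^2)$ sites of a path belong to bad contours with $n$ sites. These events have range $n$. Lemma B1(a), with $k=\lceil r/(4n^2(5n)^d)\rceil$, bounds the probability by

$$(Cn^C\pi_n)^k\le e^{-ck\sqrt n/\varepsilon^2}.$$

Since $k\sqrt n\ge c(\sqrt n+r^{1/(2d+4)})$, the sum over $n$ is at most $\exp(-cr^{1/(2d+4)}/\varepsilon^2)$. Hölder's inequality completes (B1).

To prove (B2), write $\psi_x(U)=\sum_{j\ge0}X_{x,j}(U)$, where $X_{x,0}(U)=\psi_x(U\cap B(x,1))$ and

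$$X_{x,j}(U)=\psi_x(U\cap B(x,2^j))-\psi_x(U\cap B(x,2^{j-1})).$$

The field $\sup_U|X_{x,j}(U)|$ has range $2^j+1$ and $L^p$ norm at most $C\omega2^{-2dj}$. For $x\in A$ farther than $2^j+1$ from $\Gamma$, we have $X_{x,j}(A^\circ\cap L_x)=X_{x,j}(L_x)$, which is stationary.

By Lemma B1(b), making this replacement at the remaining sites costs at most $C2^{j(d+1/4)}\omega2^{-2dj}n$ in expectation. By Lemma B2, replacing $X_{x,j}(L_x)$ by its mean costs at most $C2^{jd}\omega2^{-2dj}n$. Sum over $j$. ∎

### The coexistence point

Put $G_v(D)=D-d-g_v^++g_v^0$ and $\delta_v=\kappa/(4(v+2))$. The symmetry of $\zeta$ gives $g_v^+=g_v^-$.

We construct nested closed intervals $\mathcal D_v$ on which $(P_v)$ holds, $G_v$ is continuous and $|G_v|\le\delta_v$, with the values $-\delta_v$ and $\delta_v$ at the two ends. For $v=-1$ the gas is empty, and we take $\mathcal D_{-1}=[d-\kappa/4,d+\kappa/4]$.

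Let $D\in\mathcal D_v$. Let $F_n$ be the maximum of $T\ln K(\gamma)+b(\gamma)$ over the contours through the origin with $n$ sites and $|\mathrm{Int}\,\gamma|\le v+1$. In their holes, $\Xi^q=\Xi_v^q$. Insert (A1) in the definition of $K$. There are three contributions.

- The support gives at most $\kappa n/4+C\varepsilon\sum_{\bar\gamma}Y_x$.
- The mean bulk terms give at most $|G_v|(v+1)\le\kappa/4$.
- The fluctuations in the holes are bounded by Lemma B2, applied to $V_x(q)-\mathbb EV_x(q)$, and by (B2).

Using Lemma B1(b) for $Y$, we get

$$\mathbb EF_n\le(\kappa/2+C\varepsilon+C\omega)n\le\kappa n.$$

A bad contour, however, forces $F_n>b(\gamma)/10\ge2\kappa n$.

Each function in the maximum depends on at most $Cn^{3/2}$ variables and is $C\varepsilon$-Lipschitz in each. So $F_n$ is $C\varepsilon n^{3/4}$-Lipschitz in the Gaussian variables. In the bounded variables it satisfies $\sum_i(F_n-\inf_iF_n)^2\le C\varepsilon^2n^{3/2}$, where $\inf_i$ is the infimum over the $i$th variable. Each of these properties bounds the probability of exceeding the mean by $t$ by $\exp(-ct^2/(\varepsilon^2n^{3/2}))$ [21, Thms. 5.6 and 6.7].

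Apply the second bound conditionally on the Gaussian variables, and the first to the conditional mean. This gives

$$\mathbb P(F_n>2\kappa n)\le2e^{-c_1\sqrt n/\varepsilon^2}.$$

This step defines $c_1$, independently of the constants in Lemma B3. Hence $(P_{v+1})$ holds on $\mathcal D_v$.

By (B1), $G_{v+1}$ is a uniform limit of continuous functions on $\mathcal D_v$. Next,

$$1\le\Xi^q_{v+1}(U)/\Xi^q_v(U)\le\prod_{x\in U}(1+W_x),$$

where $W_x$ is the total weight of the contours through $x$ with $|\mathrm{Int}\,\gamma|=v+1$. These have at least $c\sqrt{v+1}$ sites. The argument for (B3) therefore gives

$$|G_{v+1}-G_v|\le C\omega(v+2)^{-2}\le\delta_v-\delta_{v+1}.$$

The intermediate value theorem provides $\mathcal D_{v+1}$. Choose $D_c\in\bigcap_v\mathcal D_v$. At this point $(P_\infty)$ holds.

### Proof of Theorem 2(a) and of (6)

The probability that a bad contour with at least $n_0$ sites has a hull meeting $B(0,r)$ is at most

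$$C\sum_{n\ge n_0}(n+r)^d\pi_n. \tag{B4}$$

So, almost surely, the contours whose hull meets a given finite set have finite total weight.

The probability that given compatible contours occur in the gas is $\prod K(\gamma)$ times finitely many factors $e^{-\beta\psi}$. It converges as the cube grows, because $\Theta_x(r)\to0$ a.s. By inclusion–exclusion and dominated convergence, the law of the external contours converges locally. Hence so does the law of the spins.

The limit does not depend on the sequence of cubes, so it is covariant. The spins equal $q$ outside the hulls of the external contours, which are finite and separated. With (B4), this gives $\mathbb E\mu^q(S_0\ne q)\le C\omega$. The statement about $D\ne D_c$ follows from the concavity of $f$.

Let $\mathcal E$ be the event that no bad contour meets $B(x,3)$. By (A4), (B1) and (B4), for $v\ge0$,

$$g_v^q=T\,\mathbb E[a^q_{x'}\mathbf 1_{\mathcal E}]+O(\vartheta+e^{-c/\varepsilon^2}).$$

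Since $G_v(D_c)\to0$, it follows that

$$|D_c-d|\le Ce^{-0.9\beta d}+Ce^{-c/\varepsilon^2}. \tag{B5}$$

If $T\ge C_0\varepsilon^2$ with $C_0$ large, then $e^{-c/\varepsilon^2}\le\vartheta$, $\|a^q_x\|_2\le2$, and $M,MR\le e^{\beta/10}$. The indicator can then be dropped at a cost $O(\vartheta)$. Since $\vartheta\le e^{-(d+1)\beta}$, (3) and (B5) give (6). ∎

## Appendix C: The entropies

Let $d\ge3$, $D=D_c(T)$ and $\mu=\mu^q$. Let $\hat s$ be the sum of $\mathfrak s(\beta\Delta)$ over the elementary excitations of $S\equiv q$ at the origin. We compare $s_q$ with $\mathbb E\hat s$.

### Reduction to one site

Let $w$ be the $\mu$-probability that the hull of a nonelementary external contour meets $B(0,1)$. For $q=\pm1$, let $w'$ be the Boltzmann weight of reversing the spin at the origin in $S\equiv q$. For $q=0$, let $w'=e^{-2\beta D}$. With $\hat a_x=\min(1,a_x^q)$, put

$$W=\min\Big(1,\ w+w'+\sum_{y\sim0}\hat a_0\hat a_y\Big).$$

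Let $\nu$ be the law of $S_0$ given that all its neighbours equal $q$, and let $u$ be the probability that they do not. Outside the event defining $w$, a site of $B(0,1)$ with spin different from $q$ is the centre of an elementary external contour. Therefore $u\le w+\sum_{y\sim0}\hat a_y$, and

$$(1-u)\nu(k)\le\mu(S_0=k)\le\nu(k)+w\qquad(k\ne q).$$

Also $\nu(S_0\ne q)\le\hat a_0+w'$. Thus $u\,\nu(S_0\ne q)\le CW$, and the law of $S_0$ is within $CW$ of $\nu$ in total variation.

In turn, $\nu$ is within $w'$ of the law of the one or two independent two-level systems defining $\hat s$. Define

$$\mathcal R=\max\big(|\mathrm{Ent}(S_0)-\hat s|,\ |(1-u)\mathrm{Ent}(\nu)-\hat s|\big).$$

Entropy is Hölder continuous with every exponent $1-\alpha<1$. With (4), this gives

$$|s_q-\mathbb E\hat s|\le\mathbb E\mathcal R,\qquad\mathcal R\le C_\alpha W^{1-\alpha}. \tag{C1}$$

### Proof of (7)

For $T\ge C_0\varepsilon^2$, (B4) gives $\mathbb EW\le C\vartheta$. With $\alpha=0.1$ we get $\mathbb E\mathcal R\le Ce^{-(d+1)\beta}$.

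For all real $x$, $\mathfrak s(x)=(1+x)e^{-x}+O(e^{-1.9x})$. At $x=\beta\Delta$, the remainder has mean $O(e^{-(d+1)\beta})$.

The logarithmic moment generating functions of $\eta$ and $\zeta$ have bounded second derivatives. So, after tilting by $e^{-\beta\Delta}$, the mean of $\Delta$ is $d+O(|D-d|+\beta\varepsilon^2)$. Now (3) and (B5) give (7). ∎

### Proof of Theorem 3

Rescale $\varepsilon$ so that $\sigma_+=1$, and put

$$\lambda=\min(\beta,d/\varepsilon^2),\qquad I=\lambda d-\lambda^2\varepsilon^2/2\ \ge\ \lambda d/2.$$

By (B5), $|D-d|\le Ce^{-c\lambda}$.

*Step 1: the main term.* We have

$$\mathcal S(1)\ge ce^{-I}\quad(\lambda=\beta),\qquad\mathcal S(1)\ge c\,(T/\varepsilon)e^{-I}\quad(\lambda<\beta). \tag{C2}$$

For the first bound, use $\mathfrak s(x)\ge ce^{-x}$ for $x\ge0$ and tilt the Gaussian. For the second, keep only the gaps in $[0,T]$.

*Step 2: all other excitations are rarer.* We claim that

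$$\mathbb EW^{\lambda/\beta}\le Ce^{-1.1I}. \tag{C3}$$

Let $X$ be Gaussian with mean $b\ge1.1d$ and variance $\varepsilon^2\sigma^2$, where $b^2\ge1.1d^2\sigma^2$. Taking $\lambda'=1.1d\lambda/b\le\lambda$ gives

$$\mathbb E\min(1,e^{-\lambda X})\le\mathbb Ee^{-\lambda'X}\le e^{-1.1I}. \tag{C4}$$

Let $S$ be a finite, nonelementary modification of $S\equiv q$. Its excess energy is Gaussian, with mean $b(S)$ when $D=d$. Its variance is at most $\varepsilon^2\|S-q\|_2^2$, because $(S_xS_y-q^2)^2\le(S_x-q)^2+(S_y-q)^2$.

Put $A_k=\{x:|S_x-q|\ge k\}$. If $|A_1|\ge2$, the isoperimetric inequality $|\partial A|\ge2d|A|^{2/3}$ gives

$$b(S)\ge d\big(|A_1|^{2/3}+|A_2|^{2/3}\big)\ge1.06\,d\big(|A_1|^{1/2}+|A_2|^{1/2}\big)\ge1.06\,d\,\|S-q\|_2.$$

For a single reversed spin, $b=4d$ and $\|S-q\|_2=2$. So (C4) applies to every such $S$. It also applies to the sum of two elementary gaps at neighbouring sites, where $b=2d$ and $\sigma^2\le3$. For modifications of bounded size, the shift $D-d$ costs only a constant factor. This handles $w'$ and $\hat a_0\hat a_y$; the bound for $w'$ when $q=0$ is immediate.

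For $w$, choose a large constant $n_0$. By (B4), outside an event of probability $Ce^{-2I}$, the contours with at least $n_0$ sites contribute at most $e^{-2d\beta}$. For a smaller contour, use $Z^q(A)\ge e^{-\beta\sum_AV_x(q)}$. This bounds $K(\gamma)$ by a sum of boundedly many Boltzmann weights of nonelementary modifications. Subadditivity of $x\mapsto x^{\lambda/\beta}$ proves (C3).

*Step 3: the error carries a factor $T$.* Take $\alpha=0.01$. If $\lambda=\beta$, then (C1) and (C3) give $\mathbb E\mathcal R\le Ce^{-1.05I}$.

If $\lambda<\beta$, we average over $h_0$ first, in the manner of Wegner [22]. With the other variables fixed, both $\nu$ and the law of $S_0$ are proportional to $c_ke^{\beta h_0k}$ for some constants $c_k$. The entropy of such a law is at most $Ce^{-\beta z/2}$, where $z$ is the distance from $h_0$ to the three values at which two of the weights agree. A similar bound holds for $\hat s$. Hence

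$$\int\mathcal R^\alpha\,dh_0\le CT.$$

By (C1), $\mathcal R\le CF\mathcal R^\alpha$ with $F=W^{(1-2\alpha)\lambda/\beta}\le1$. Changing $h_0$ only reweights $\mu$, so $\ln F$ is $C\lambda$-Lipschitz in $h_0$.

Let $\varphi$ be the density of $h_0$. Then $\ln(F\varphi)$ is $C\varepsilon^{-2}$-Lipschitz on $|h_0|\le2d$, and $\varphi\le C\varepsilon^{-1}e^{-4I}$ elsewhere. Therefore

$$\sup_{h_0}F\varphi\le C\varepsilon^{-2}\int F\varphi\,dh_0+C\varepsilon^{-1}e^{-4I}.$$

Averaging over the other variables and using (C3), we obtain $\mathbb E\mathcal R\le CT\varepsilon^{-2}e^{-1.05I}$. In both cases, (C2) gives $\mathbb E\mathcal R\le C\omega\,\mathcal S(1)$.

*Step 4: conclusion.* At $D=d$, $\mathbb E\hat s$ equals $\mathcal S(1)$ for $q=\pm1$ and $2\mathcal S(\sigma_0)$ for $q=0$. Comparing densities gives $\mathcal S(\sigma_0)\le C\mathcal S(1)$.

The shift $D-d$ changes $\mathbb E\hat s$ by $O(\omega)\mathcal S(1)$. If $\lambda=\beta$, this follows from $|\mathfrak s'|\le\mathfrak s$. If $\lambda<\beta$, the density of $\Delta$ changes by a factor $1+O(\omega)$ on $[-d,d]$. The other gaps contribute at most $C\beta e^{-\beta d}$, which is negligible because $I\le\beta d/2$. This proves (8).

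Finally, let $\sigma_0<1$ and $T\le C\varepsilon^2$. Then $I\le\beta(d-2\delta)$ for a constant $\delta>0$. Gaps within $\delta$ of $d$ contribute at most $C\beta e^{-\beta(d-\delta)}=o(\mathcal S(1))$ to $\mathcal S(\sigma_0)$. For the other gaps, the ratio of the two Gaussian densities is at most $Ce^{-c\delta^2/\varepsilon^2}$. Thus $\mathcal S(\sigma_0)=o(\mathcal S(1))$. ∎

## Appendix D: The phase boundary in zero field

Here we prove Theorem 1(a). Call $x$ occupied if $S_x\ne0$. Open each bond with $S_x=S_y\ne0$ independently with probability $1-e^{-2\beta J_{xy}}$, and close all other bonds. This is the dilute random-cluster representation [23]. In it, $m$ is the averaged probability, in the plus state, that the origin lies in an infinite open cluster.

The joint law of occupied sites and open bonds decreases with $D$ and increases with the boundary condition. Indeed, given the other occupied sites, the odds that $x$ is occupied are $2e^{-\beta D}\langle\cosh\beta\sum_yJ_{xy}S_y\rangle$. By Griffiths' inequality, this Ising expectation increases with the occupied set and with the wiring, so Holley's criterion applies. Given the occupied set, the bonds form an FK-Ising model.

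We write $\phi^0_r$ and $\phi^+_r$ for the extreme laws on $B(0,r)$, with vacant and with occupied, wired boundary.

### Dimensions $d\ge3$

Let $D_c$ be the point of Theorem 2. Then $m>0$ for $D\le D_c$.

For $D>D_c$, choose $D'\in(D_c,D)$ at which $f(T,\cdot)$ is differentiable. At $D'$, the ordered limits $\phi^0_\infty\le\phi^+_\infty$ have the same density, so their occupied sets have the same law. This law is dominated by that of $\mu^0$ at $D_c$, which does not percolate. Hence $m(T,D)\le m(T,D')=0$.

Equation (5) now follows from (6) if $T\ge C_0\varepsilon^2$, and from (B5) otherwise.

### Dimension two

Put

$$D_*=2+2Te^{-2\beta}(R-1),\qquad N=\big\lfloor\min(e^{5\beta/2},e^{\varepsilon^{-5/4}})\big\rfloor.$$

We show that $|D_c-D_*|\le C_1/N$. Below, $o(1)$ refers to $T,\varepsilon\to0$.

*Step 1: contours are good up to scale $N$.* Let $D=D_*$. By (3), the means of $V_x(q)-Ta_x^q$ for the three values of $q$ differ by $O(\vartheta)$, where now $\vartheta=e^{-2.7\beta}$. Let $X_x^q$ be the centred variables. They are bounded by $C\varepsilon$ and independent on each of the two sublattices.

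For independent standard Gaussians $Z_x$ on $\mathbb Z^2$, Ding and Wirth [24, Prop. 2.2 and Eq. (11)] show that

$$\mathbb E\max_{A\subset B(0,L)}\frac{|\sum_AZ_x|}{|\partial A|}\le C(\ln L)^{3/4}.$$

They state this for nearest-neighbour connected $A$; the general case follows by summing over components. By symmetrization and the contraction principle, the corresponding mean for $X^q$ with $L=5N$ is at most $C\varepsilon^{1/16}$.

Thus, with probability at least $1-C\varepsilon^{1/32}$, the disorder is *regular*: $|\sum_AX^q_x|\le\varepsilon^{1/32}|\partial A|$ for all $A\subset B(0,5N)$ and all $q$.

For regular disorder, every contour in $B(0,5N)$ is good. We use induction on $|\mathrm{Int}\,\gamma|$. In a hole $A$, (A1) and (A4) give

$$T\ln Z^q(A)=-\sum_{x\in A}\big(V_x(q)-Ta_x^q\big)+O\big(\vartheta|A|+e^{-\beta}|\partial A|\big).$$

Here $\vartheta|A|\le C\vartheta N|\partial A|=o(1)|\partial A|$, and $\sum_A|\partial A|\le4|\bar\gamma|$. So $T\ln K(\gamma)+b(\gamma)\le o(1)|\bar\gamma|$, and $\gamma$ is good.

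*Step 2: favourable boundary conditions.* For $q=0$, call a site a *defect* if it is occupied. For $q=+$, call it a defect if one of its bonds is closed. Let $\mathcal F_q$ be the event that a path of defects joins $B(0,N)$ to the complement of $B(0,2N)$. For regular disorder, $D=D_*$ and $3N\le r\le4N$, we claim that

$$\phi^q_r(\mathcal F_q)\le e^{-c_2\beta N}. \tag{D1}$$

A defect either lies in the hull of an external contour or is an end of a closed bond between two plus spins. Replace each hull met by the path with the support of its contour. The resulting set is connected and has diameter at least $N$, so it contains a self-avoiding path of $N$ sites.

There are at most $CN^28^N$ such paths. Either half of the sites are covered by contours, which is controlled by (A2), or at least $N/4$ adjacent bonds between plus spins are closed. The latter has probability at most $2^{4N}e^{-\beta N/4}$. This proves (D1).

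*Step 3: unfavourable boundary conditions.* Take $D=D_*+C_1/N$ if $q=0$, and $D=D_*-C_1/N$ if $q=+$. By monotonicity, (D1) still holds. Let $\phi$ be the law on $B(0,4N)$ with the opposite extreme boundary condition. We claim that, for regular disorder,

$$\phi(\mathcal F_q)\le e^{-N}. \tag{D2}$$

Fix a small constant $\alpha$, and let $Q$ count the sites with $S_x^2\ne q^2$. Under $\phi^q_{4N}$ at $D_*$, its mean is at most $Ce^{-\beta}N^2$. The change of $D$ multiplies the weights by $e^{-\beta C_1Q/N}$, up to normalization. The change of boundary condition costs at most $e^{C\beta N}$. For large $C_1$, therefore,

$$\phi(Q>\alpha N^2)\le2e^{C\beta N-\beta C_1\alpha N/2}\le e^{-2N}.$$

For $q=+$ we need two more counts. Since $H(S)\ge b(S)/2-o(1)N^2$, the probability of more than $\alpha N^2$ bonds with $S_xS_y=-1$ is at most $e^{-N^2}$. By a binomial estimate, the same holds for closed bonds with equal occupied ends.

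So, except with probability $Ce^{-2N}$, there are at most $C\alpha N^2$ defects. Some ring $\{|x|=r+1\}$ with $3N\le r\le4N-2$ then contains at most $C\alpha N$ of them.

Repair this ring, an idea that goes back to Martirosyan (see [25]). For $q=0$, vacate its sites and close their bonds. For $q=+$, occupy its sites and open the bonds along it. The repair changes the weight by a factor at most $e^{C\alpha\beta N}$, is at most $C^N$-to-one, and preserves $\mathcal F_q$. Given a repaired ring, the law inside is $\phi^q_r$. Hence

$$\phi(\mathcal F_q)\le Ce^{-2N}+NC^Ne^{(C\alpha-c_2)\beta N}.$$

For small $\alpha$ and large $\beta$, this gives (D2).

*Step 4: infinite volume.* By monotonicity, (D2) holds conditionally on any configuration outside $B(0,4N)$. Consider the plus state, averaged over the disorder. Any $k$ translates of $\mathcal F_q$ with centres more than $11N$ apart occur together with probability at most $(e^{-N}+C\varepsilon^{1/32})^k$.

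A path of defects of diameter at least $jN$, with $j\ge5$, produces such translates on a connected set of at least $j-1$ points of $N\mathbb Z^2$. By a Peierls count, the probability that such a path starts in a given cube of radius $N$ is at most $e^{-j}$.

For $q=0$, the occupied sites do not percolate, so $m=0$ at $D_*+C_1/N$. For $q=+$, with positive probability no dual circuit of closed bonds surrounds a sufficiently large cube. An infinite open cluster then exists, so $m>0$ at $D_*-C_1/N$. This proves (5). ∎
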